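\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kh}{\mathbf{k}}
\newcommand{\eone}{\mathbf{e}_{1}}
\newcommand{\etwo}{\mathbf{e}_{2}}
\newcommand{\preceqD}{\preceq_{\mathbb{D}}}
\newcommand{\PD}{\mathcal{P}_{\mathbb{D}}}
\newcommand{\maj}{\succcurlyeq_{\mathrm{maj}}}
\newcommand{\Dmaj}{\succcurlyeq_{\mathbb{D},\mathrm{maj}}}
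\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Yager}{\mathcal{Y}}
\newcommand{\HD}{H_{\mathbb{D}}}
\newcommand{\GD}{G_{\mathbb{D}}}
\newcommand{\TD}{T_{\mathbb{D}}}
\newcommand{\QD}{\mathcal{Q}_{\mathbb{D}}}

\title{\textbf{On the Exact Majorization Criterion for Generated Negations of Hyperbolic-Valued Probability Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bory-Reyes, Molina-Fernandez and Sigarreta-Almira gave sufficient conditions on a generator for every hyperbolic-valued probability distribution of length $n$ to majorize its negation. We give necessary and sufficient conditions, for every $n\ge2$ and every admissible generator, with no continuity or separability assumption. The comparison holds for all distributions exactly when negation never raises the largest entry, nor lowers the smallest entry, of an idempotent component. This is equivalent to three explicit families of linear inequalities for the generator. For $n\ge3$, the comparison alone forces geometric uniformization, with a total variation factor smaller than $1/(n-2)$ that is optimal up to $O(n^{-5})$, and it does not imply domination by Yager's negator. Finally, for $n\ge3$, the Shannon and Gini--Simpson entropies still cannot decrease when the weight $1-p$ in the known quotient condition is replaced by $(1-p)^\alpha$ with $1\le\alpha\le\log2/\log\frac{n}{n-1}$. For the Gini--Simpson entropy this exponent is within $1/3$ of the best possible.
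\end{abstract}

\noindent\textbf{Keywords:} Hyperbolic numbers; negation; majorization; entropy.

\noindent\textbf{Mathematics Subject Classification 2020:} 94A17; 60A05; 26D15; 06F25.

\section{Introduction}

The algebra of hyperbolic numbers splits along two idempotents, and this splitting equips it with a partial order \cite{Sobczyk}. Alpay, Luna-Elizarrar\'as and Shapiro \cite{Alpay} used that order to formulate Kolmogorov's axioms for hyperbolic-valued probabilities. On a finite set, such a probability is a pair of real distributions, one of which may be replaced by zero. A Shannon entropy for these objects was introduced in \cite{Tellez}.

The negation of a real distribution $(p_1,\ldots,p_n)$ was defined by Yager \cite{Yager} as the distribution with entries $(1-p_j)/(n-1)$. Batyrshin et al.\ \cite{Batyrshin} replaced $1-p$ by a general non-increasing weight, called a generator, followed by normalization. The exponential negation of \cite{Wu} is one instance. A negation is expected to lose information, and majorization expresses this for all Schur-concave measures of uncertainty at once. For convex combinations of Yager's negator and the uniform negator, Klein \cite{Klein} proved the loss of information for a general class of entropies, and Bruno and Vaccaro \cite{BV} proved it in the sense of majorization. Nonlinear maps of the simplex whose value is always majorized by their argument are also studied under the name of bistochastic operators; see \cite{GR} for the quadratic case.

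The work closest to ours is that of Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{BMS}, who introduced hyperbolic majorization and generated hyperbolic negators. Their main theorem says that a distribution majorizes its negation if, in each component, the generator is non-increasing, vanishes at $1$, and has a non-decreasing quotient by $1-p$. The proof places Yager's negation between the two distributions, and entropy increase and uniformization follow. These authors ask for larger classes of generators with this property and whether their conditions can be weakened. Their later paper \cite{MBS} uses the same criterion. It studies fixed points and obtains convergence either from domination by Yager's negator or from Lipschitz and spectral conditions. To our knowledge, no necessary and sufficient condition has been given, even for real distributions.

The main goal of this paper is to determine all admissible generators for which the comparison holds. Theorem~\ref{thm:main} shows that, among the $n-1$ inequalities that define majorization, the first and the last imply the others once they are required for all distributions. It also reduces these two to three families of linear inequalities for the generator. Two families come from components whose entries are all equal, with one possible exception. The third comes from components with a zero entry whose largest entry lies in an interval of length $O(n^{-3})$. The third family is automatic under mild regularity, but it cannot be dropped in general. In particular we settle the case of separable convex generators, find the exact threshold for exponential generators, and obtain polynomial generators in which the two idempotent components interact.

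We then turn to the consequences, for $n\ge3$. The majorization comparison by itself forces geometric convergence to the uniform distribution (Theorem~\ref{thm:uniformization}). The factor $1/(n-1)$ given by Yager's negator fails on the full class, so this class cannot be reached by domination. Entropy increase persists well beyond majorization. The generator $(1-p)^\alpha$ loses the majorization property as soon as $\alpha>1$, whereas the two entropy inequalities of \cite{BMS} hold under a quotient condition with exponent up to about $n\log2$ (Theorem~\ref{thm:entropy}).

Section~\ref{sec:prelim} fixes the notation and states the known criterion. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:structure} examines its third condition and gives examples. Section~\ref{sec:entropy} treats uniformization and entropy.

\section{Hyperbolic-valued distributions and generated negators}
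\label{sec:prelim}

We recall the notions of \cite{BMS} that we need and translate them into real coordinates. Logarithms are natural.

\subsection{Distributions, majorization and entropy}

Let $\D=\{a+\kh b\mid a,b\in\R\}$ with $\kh^2=1$, and put $\eone=(1+\kh)/2$ and $\etwo=(1-\kh)/2$. Each $z\in\D$ is uniquely of the form $z^{(1)}\eone+z^{(2)}\etwo$ with real coefficients, and $z\preceqD w$ means that $z^{(\ell)}\le w^{(\ell)}$ for $\ell=1,2$. We write $\D^+=\{z\mid 0\preceqD z\}$ and $[0,1]_\D=\{z\mid 0\preceqD z\preceqD1\}$.

Let $n\ge2$ and let $\Delta_n\subset\R^n$ be the probability simplex. The set $\PD(n)$ of hyperbolic-valued probability distributions consists of the tuples
\[
P=(p_1,\ldots,p_n)=P^{(1)}\eone+P^{(2)}\etwo\neq0,
\qquad P^{(1)},P^{(2)}\in\Delta_n\cup\{0\}.
\]
The component $\ell$ is \emph{active} when $P^{(\ell)}\in\Delta_n$.

For non-negative vectors $x,q\in\R^n$ with the same sum, $x\maj q$ means that
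\[
\sum_{j=1}^kx_j^\downarrow\ge\sum_{j=1}^kq_j^\downarrow,
\qquad k=1,\ldots,n-1,
\]
where the arrow denotes decreasing rearrangement \cite{MOA}. The case $k=1$ says that $\max q\le\max x$, and the case $k=n-1$ says that $\min q\ge\min x$. We write $P\Dmaj Q$ when $P^{(\ell)}\maj Q^{(\ell)}$ for $\ell=1,2$.

For $x\in\Delta_n$, put
\[
\begin{aligned}
H(x)&=-\sum_{j}x_j\log x_j, &\qquad G(x)&=1-\sum_jx_j^2,\\
T(x)&=\frac12\sum_j\Bigl|x_j-\frac1n\Bigr|, & \mathcal Q(x)&=\sum_j\Bigl(x_j-\frac1n\Bigr)^2=1-\frac1n-G(x).
\end{aligned}
\]
The functions $H$ and $G$ are strictly Schur-concave, and $T$ and $\mathcal Q$ are Schur-convex. Applying them to each active component, with value $0$ on an inactive one, gives the strong hyperbolic Shannon entropy $\HD$, the hyperbolic Gini--Simpson entropy $\GD$, and the deviations $\TD$ and $\QD$ from uniformity. We shall use several times the elementary bounds
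\begin{equation}\label{eq:log}
\frac{2s}{2+s}\le\log(1+s)\le\frac{s}{\sqrt{1+s}},\qquad s\ge0.
\end{equation}

\subsection{Generated negators}

\begin{definition}
An \emph{admissible generator} is an order-reversing map $\Phi:[0,1]_\D\to\D^+$ such that $\sum_j\Phi^{(\ell)}(p_j)>0$ for every $P\in\PD(n)$ and every active $\ell$. Its negator is given by
\[
\Neg_\Phi(P)^{(\ell)}_i=\frac{\Phi^{(\ell)}(p_i)}{\sum_j\Phi^{(\ell)}(p_j)}
\]
in active components and by $0$ in inactive ones. We call $\Phi$ \emph{separable} if $\Phi(z)=\varphi_1(z^{(1)})\eone+\varphi_2(z^{(2)})\etwo$, and \emph{dispersive} if $P\Dmaj\Neg_\Phi(P)$ for every $P\in\PD(n)$.
\end{definition}

When $\varphi_1=\varphi_2=\varphi$ we speak simply of the generator $\varphi$. The generator $1-t$ gives Yager's hyperbolic negator $\Yager$, and it is dispersive \cite[Proposition 5.1]{BMS}. The criterion that we improve is the following.

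\begin{theorem}[{\cite[Theorem 5.2]{BMS}}]\label{thm:known}
Let $\Phi$ be admissible. Assume that, for all $P\in\PD(n)$, all active $\ell$ and all $i,j$, one has $\Phi^{(\ell)}(p_j)=0$ when $p_j^{(\ell)}=1$, and
\[
\Phi^{(\ell)}(p_j)\le\Phi^{(\ell)}(p_i),
\qquad
\frac{\Phi^{(\ell)}(p_i)}{1-p_i^{(\ell)}}\le\frac{\Phi^{(\ell)}(p_j)}{1-p_j^{(\ell)}}
\qquad\text{when } p_i^{(\ell)}\le p_j^{(\ell)}<1.
\]
Then $P\Dmaj\Yager(P)\Dmaj\Neg_\Phi(P)$ for every $P\in\PD(n)$.
\end{theorem}

To treat the two components in the same way, we define the \emph{profiles} of $\Phi$ as the functions
\[
(t,v)\mapsto\Phi^{(1)}(t\eone+v\etwo)
\qquad\text{and}\qquad
(t,v)\mapsto\Phi^{(2)}(v\eone+t\etwo)
\]
on $[0,1]^2$. They are non-negative and non-increasing in each variable. Whenever an active component $\ell$ of $P$ is fixed, $F$ denotes the $\ell$-th profile, and we write $x=P^{(\ell)}$, $y=P^{(3-\ell)}$ and $q=\Neg_\Phi(P)^{(\ell)}$. Thus
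\begin{equation}\label{eq:q}
q_i=\frac{F_i}{\sum_jF_j},\qquad F_j=F(x_j,y_j),\qquad x\in\Delta_n,\quad y\in\Delta_n\cup\{0\}.
\end{equation}

\section{Majorization order under generated negation}
\label{sec:main}

We now characterize the dispersive generators. Throughout the paper,
\[
u=\frac1n,\qquad c=\frac1{n-1},\qquad \bar t=\frac{1-t}{n-1}\quad(0\le t\le1).
\]
The vector $(t,\bar t,\ldots,\bar t)$ belongs to $\Delta_n$, and $\bar t-u=-(t-u)/(n-1)$. For $n\ge3$ we also put
\[
d=\frac{n-2}{n^2-3n+1}=c+\frac1{(n-1)(n^2-3n+1)}\le1.
\]

\begin{definition}
The \emph{test conditions} for a profile $F$ are the following.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item For $u\le t\le1$,
\[
(1-\bar t)F(t,1)\ge(1-t)F(\bar t,0).
\]
\item For $0\le t\le u$ and $v\in\Delta_{n-1}$,
\[
(1-\bar t)F(t,0)\le\bar t\sum_{j=1}^{n-1}F(\bar t,v_j).
\]
\item For $r,v\in\Delta_{n-1}$ such that $b=\max r$ lies in $(c,d)$,
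\[
(1-b)F(0,0)\le b\sum_{j=1}^{n-1}F(r_j,v_j).
\]
\end{enumerate}
Condition (C3) is omitted when $n=2$.
\end{definition}

If $F(t,v)=\varphi(t)$, then (C1) and (C2) together amount to one inequality in one variable:
\begin{equation}\label{eq:sep}
(t-u)\bigl[(1-\bar t)\varphi(t)-(1-t)\varphi(\bar t)\bigr]\ge0,\qquad 0\le t\le1.
\end{equation}
So the quotient $\varphi(t)/(1-t)$ need not be monotone. Its value at $t$ is compared only with its value at $\bar t$, and $\varphi(1)$ need not vanish.

The key observation is that the first two conditions confine the profile to a narrow region. As a result, the negator brings every distribution closer to the uniform one by a factor of order $1/n$. For $n\ge3$, define the decreasing function $E$ and the constant $\kappa_n$ by
\[
E(t)=\frac{1-t}{1-\bar t}=1-\frac{nt-1}{n-2+t},
\qquad
\kappa_n=\frac1{n-2}\left(1-\frac1{n(n-1)^2}\right).
\]

\begin{proposition}\label{prop:contraction}
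Let $n\ge3$, and let $F$ be a profile of an admissible generator that satisfies \textup{(C1)} and \textup{(C2)}. Then $F(u,\cdot)$ is a positive constant. After dividing $F$ by this constant, one has, for every $v\in[0,1]$,
\begin{equation}\label{eq:envelope}
1\le F(t,v)\le E(t)\quad(t\le u),
\qquad
E(t)\le F(t,v)\le1\quad(t\ge u).
\end{equation}
Moreover, $T(q)\le\kappa_nT(x)$ for all $x,y,q$ as in \eqref{eq:q}.
\end{proposition}

\begin{proof}
At $t=u$, (C1) gives $F(u,1)\ge F(u,0)$. By monotonicity $F(u,\cdot)$ is constant, and by admissibility it is positive. Normalize it to $1$; this changes neither $q$ nor the test conditions. Monotonicity then gives the comparisons with $1$ in \eqref{eq:envelope}. If $t\ge u$, then $F(\bar t,0)\ge1$, and (C1) gives $F(t,v)\ge F(t,1)\ge E(t)$. If $t\le u$, then $F(\bar t,\cdot)\le1$, and (C2) gives
\[
F(t,v)\le F(t,0)\le\frac{(n-1)\bar t}{1-\bar t}=E(t).
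\]

Let $\tau=T(x)=\sum_j(x_j-u)_+=\sum_j(u-x_j)_+$. By \eqref{eq:envelope},
\[
\sum_j(F_j-1)_+\le A:=\frac{n\tau}{n-2},
\qquad
\sum_j(1-F_j)_+\le B:=\frac{n\tau}{n-2+u}=\frac{n^2\tau}{(n-1)^2}.
\]
Note that $B\le A$. Let $I$ be a set of $k$ indices with $1\le k\le n-1$, and put $B'=\min(B,n-k)$. Then $\sum_{j\in I}F_j\le k+A$ and $\sum_{j\notin I}F_j\ge n-k-B'\ge0$. Hence
\[
\begin{aligned}
\sum_{j\in I}q_j-\frac kn
&\le\frac{k+A}{n+A-B'}-\frac kn
=\frac{(n-k)A+kB'}{n(n+A-B')}\\
&\le\frac{(n-1)A+B}{n^2}
=\left(\frac{n-1}{n(n-2)}+\frac1{(n-1)^2}\right)\tau=\kappa_n\tau.
\end{aligned}
\]
The maximum of the left-hand side over all such $I$ is $T(q)$.
\end{proof}

A contraction of this size settles all the majorization inequalities except the two extreme ones. These two can be reduced to the test conditions by monotonicity.

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $\Phi$ be an admissible generator. The following statements are equivalent.
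\begin{enumerate}[label=\textup{(\roman*)}]
\item $P\Dmaj\Neg_\Phi(P)$ for every $P\in\PD(n)$.
\item For every $P\in\PD(n)$, every active component $\ell$ and every index $i$,
\[
\min_jp_j^{(\ell)}\le\Neg_\Phi(P)_i^{(\ell)}\le\max_jp_j^{(\ell)}.
\]
\item Both profiles of $\Phi$ satisfy the test conditions \textup{(C1)--(C3)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) consists of the cases $k=1$ and $k=n-1$ of (i).

Assume (ii), and use the notation \eqref{eq:q}. For a real number $b$, the inequality $q_i\le b$ is equivalent to
\begin{equation}\label{eq:upper}
(1-b)F_i\le b\sum_{j\ne i}F_j,
\end{equation}
and the same holds with both inequalities reversed. For $t\ge u$, take $x=(t,\bar t,\ldots,\bar t)$ and $y=(1,0,\ldots,0)$. Then $q_1\ge\bar t$, which is (C1) because $(n-1)\bar t=1-t$. For $t\le u$, take $x=(t,\bar t,\ldots,\bar t)$ and $y=(0,v)$. Then $q_1\le\bar t$, which is (C2). For $x=(0,r)$ and $y=(0,v)$, the inequality $q_1\le\max r$ is (C3). This proves (iii).

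Assume now (iii). Fix $P$, an active component and an index $i$, and put $a=\min x$ and $b=\max x$.

\emph{Step 1: $q_i\ge a$.} Let $t=1-(n-1)a$. Then $u\le t\le1$, $\bar t=a$ and $x_i\le t$. By monotonicity and (C1),
\[
(1-a)F_i\ge(1-a)F(t,1)\ge(n-1)aF(a,0)\ge a\sum_{j\ne i}F_j.
\]

\emph{Step 2: $q_i\le b$.} We prove \eqref{eq:upper}. Since $\sum_{j\ne i}y_j\le1$, there is $v=(v_j)_{j\ne i}\in\Delta_{n-1}$ with $v_j\ge y_j$ for all $j\ne i$.

Suppose first that $b\le c$, which always holds when $n=2$. Let $t=1-(n-1)b$. Then $0\le t\le u$, $\bar t=b$ and $x_i\ge t$. By monotonicity and (C2),
\[
(1-b)F_i\le(1-b)F(t,0)\le b\sum_{j\ne i}F(b,v_j)\le b\sum_{j\ne i}F_j.
\]

Suppose next that $n\ge3$ and $c<b<d$. Since $\sum_{j\ne i}x_j\le1<(n-1)b$, there is $r=(r_j)_{j\ne i}\in\Delta_{n-1}$ with $x_j\le r_j\le b$. Its maximum $b'$ lies in $[c,b]$. If $b'>c$ we apply (C3). If $b'=c$, then $r=(c,\ldots,c)$ and we apply (C2) with $t=0$. In both cases,
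\[
F_i\le F(0,0)\le\frac{b'}{1-b'}\sum_{j\ne i}F(r_j,v_j)\le\frac b{1-b}\sum_{j\ne i}F_j.
\]

Suppose finally that $n\ge3$ and $b\ge d$, that is, $n-2+b\le(n-1)(n-2)b$. Normalize $F$ as in Proposition~\ref{prop:contraction}. By \eqref{eq:envelope}, all the $F_j$ lie between $E(b)$ and $E(0)=(n-1)/(n-2)$. Therefore
\[
b\sum_{j\ne i}F_j\ge\frac{(n-1)^2b(1-b)}{n-2+b}\ge\frac{n-1}{n-2}(1-b)\ge(1-b)F_i.
\]

\emph{Step 3: the remaining partial sums.} As $i$ was arbitrary, Steps 1 and 2 give the majorization inequalities for $k=n-1$ and $k=1$. Let $2\le k\le n-2$, so that $n\ge4$. Put
\[
D_m(x)=\sum_{j=1}^m\bigl(x_j^\downarrow-u\bigr),\qquad m=0,\ldots,n.
\]
This sequence is concave in $m$ and vanishes at $m=0$ and $m=n$. Its maximum is $T(x)$ and is attained at some $m_0\in\{1,\ldots,n-1\}$. Concavity gives $D_k(x)\ge\frac{k}{m_0}T(x)$ if $k\le m_0$, and $D_k(x)\ge\frac{n-k}{n-m_0}T(x)$ if $k\ge m_0$. In both cases $D_k(x)\ge2T(x)/(n-1)$. By Proposition~\ref{prop:contraction},
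\[
D_k(q)\le T(q)\le\frac{T(x)}{n-2}\le\frac{2T(x)}{n-1}\le D_k(x).
\]
Thus $x\maj q$ in every active component, which is (i).
\end{proof}

\begin{remark}\label{rem:window}
Condition (C3) was used only in the second case of Step 2. Under (C1) and (C2) alone, the relation $x\maj q$ can therefore fail only if $n\ge3$, $c<\max x<d$ and $\max q>\max x$.
\end{remark}

\section{Dispersive generators and structural properties}
\label{sec:structure}

Condition (C3) only excludes a steep fall of the profile just to the right of $c$. We first show that it is redundant for regular generators.

\begin{proposition}\label{prop:regular}
Let $n\ge3$, and let $F$ be a profile satisfying \textup{(C2)}. Then \textup{(C3)} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ is convex on $[0,1]^2$.
\item $\frac t{1-t}F(t,v)\ge\frac c{1-c}F(c,v)$ for all $t\in(c,d)$ and $v\in[0,1]$.
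\item $F(t,v)\ge e^{-n(t-c)}F(c,v)$ for all $t\in(c,d)$ and $v\in[0,1]$.
\end{enumerate}
In particular, a separable admissible generator each of whose profiles satisfies one of these assumptions is dispersive if and only if $\varphi_1$ and $\varphi_2$ satisfy \eqref{eq:sep}.
\end{proposition}

\begin{proof}
Let $r,v,b$ be as in (C3). In case (a), Jensen's inequality and (C2) at $t=0$ give
\[
\sum_jF(r_j,v_j)\ge(n-1)F(c,c)\ge\frac{1-c}{c}F(0,0)\ge\frac{1-b}{b}F(0,0).
\]
In case (b), monotonicity and (C2) at $t=0$ give
\[
\frac b{1-b}\sum_jF(r_j,v_j)\ge\frac b{1-b}\sum_jF(b,v_j)\ge\frac c{1-c}\sum_jF(c,v_j)\ge F(0,0).
\]
Since the derivative of $\log\frac t{1-t}$ is $\frac1{t(1-t)}$, (c) implies (b) provided that $t(1-t)\le1/n$ on $(c,d)$. This is clear for $n=3$. For $n\ge4$ we have $d\le1/2$, and
\[
d(1-d)=\frac{(n-1)(n-2)(n-3)}{n(n-1)(n-2)(n-3)+1}<\frac1n.
\]
The last assertion follows from Theorem~\ref{thm:main}.
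\end{proof}

Separable concave generators vanishing at $1$ were treated in \cite[Corollary 5.3]{BMS}. For convex ones we can characterize both comparisons in Theorem~\ref{thm:known}.

\begin{corollary}\label{cor:convex}
Let $n\ge2$, and let $\Phi$ be a separable admissible generator with $\varphi_1,\varphi_2$ convex. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Yager(P)\Dmaj\Neg_\Phi(P)$ for every $P\in\PD(n)$.
\item $\Phi$ is dispersive.
\item $(1-\bar t)\varphi_\ell(t)\le(1-t)\varphi_\ell(\bar t)$ for $0\le t\le u$ and $\ell=1,2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $P\Dmaj\Yager(P)$, (i) implies (ii). By (C2), (ii) implies (iii).

Assume (iii), fix an active component, and write $\varphi=\varphi_\ell$. We may suppose that $x$ is not uniform and that $a=x_1\le\cdots\le x_n$. For $1\le k\le n-1$ we must show that $\sum_{i\le k}q_i\le\sum_{i\le k}\bar x_i$. Let $b$ be the mean of $x_{k+1},\ldots,x_n$. Then $b\ge x_k$ and $b\ge\bar a>a$. If $b=1$, then $k=n-1$ and $\sum_{i\le k}\bar x_i=1$, so we may assume that $b<1$.

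The convex function $\varphi(t)-\frac{\varphi(a)}{1-a}(1-t)$ vanishes at $a$ and is non-negative at $\bar a$. It is therefore non-negative at $b$, which means that $\mu=\varphi(b)/(1-b)$ is at least $\varphi(a)/(1-a)$. The convex function $\varphi(t)-\mu(1-t)$ is then non-positive at $a$ and at $b$, hence on $[a,b]$. Together with Jensen's inequality, this gives
\[
\sum_{i\le k}\varphi(x_i)\le\mu\sum_{i\le k}(1-x_i),
\qquad
\sum_{i>k}\varphi(x_i)\ge(n-k)\varphi(b)=\mu\sum_{i>k}(1-x_i).
\]
Here $\mu>0$, since $\varphi(a)>0$ by admissibility. The required inequality follows on normalizing.
\end{proof}

\begin{example}
Let $n\ge3$ and $\beta\ge0$. The generator $e^{-\beta t}$ does not vanish at $1$, so Theorem~\ref{thm:known} does not apply to it. It is dispersive if and only if
\[
\beta\le(n-1)\log\frac{n-1}{n-2}.
\]
Indeed, by Corollary~\ref{cor:convex} the condition is that $\beta\le g(t)$ for $0\le t<u$, where
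\[
g(t)=\frac1{\bar t-t}\log\frac{1-t}{1-\bar t}=\int_0^1\frac{d\theta}{1-\theta t-(1-\theta)\bar t}.
\]
The integral shows that $g$ is convex. By \eqref{eq:log},
\[
\frac{g'(0)}{(n-1)^2}=\frac n{n-1}\log\frac{n-1}{n-2}-\frac1{n-2}
\ge\frac{2n}{(n-1)(2n-3)}-\frac1{n-2}\ge0.
\]
So the minimum of $g$ is $g(0)$, which is the stated bound. The range includes the value $\beta=1$ used in \cite{Wu}.
\end{example}

\begin{example}
Let $n\ge3$. The hypotheses of Theorem~\ref{thm:known}, applied to $x=(t,t,1-2t,0,\ldots,0)$ and $y=(1,0,\ldots,0)$, force $F(t,\cdot)$ to be constant for every $t\le1/2$. Dispersivity forces this only at $t=u$. To see it, let both profiles be
\[
F(t,v)=2-t-\tfrac13(t-u)^2v.
\]
This function is non-increasing in both variables and is at least $2/3$, so the generator is admissible. Conditions (C1) and (C2) become, respectively,
\[
t-\bar t\ge\tfrac13(1-\bar t)(t-u)^2\quad(t\ge u),
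\qquad
\bar t-t\ge\tfrac13\,\bar t\,(\bar t-u)^2\quad(t\le u).
\]
Both hold because $u$ lies between $t$ and $\bar t$. Moreover $|\partial_t\log F|\le5/2<n$, so Proposition~\ref{prop:regular}(c) gives (C3). The generator is dispersive, although $F(t,v)$ depends on $v$ for every $t\ne u$.
\end{example}

Without regularity, (C3) cannot be dropped. In fact the comparison may fail at a single distribution, up to permutation, and this distribution may lie in almost any direction from the center of a face of $\Delta_n$. Call a vector $\xi\in\R^{n-1}$ with sum zero \emph{generic} if $\sum_jk_j\xi_j\ne0$ for all non-negative integer vectors $k\ne(1,\ldots,1)$ with $1\le\sum_jk_j\le n-1$. This excludes only finitely many proper subspaces of the space of vectors with sum zero.

\begin{proposition}\label{prop:irreducible}
Let $n\ge3$ and let $\xi$ be generic. For every sufficiently small $\varepsilon>0$ there is a positive non-increasing generator $\varphi$ satisfying \eqref{eq:sep} for which $x\maj q$ fails exactly when $x$ is a permutation of $(0,c+\varepsilon\xi_1,\ldots,c+\varepsilon\xi_{n-1})$.
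\end{proposition}

\begin{proof}
Let $V=\max\xi>0$ and $S=\{-nV,0,\xi_1,\ldots,\xi_{n-1}\}$. The least element of $S$ is $-nV$. After rescaling $\xi$, we may assume that every negative sum of $n-1$ elements of $S$, with repetitions allowed, is at most $-n$. Let $\rho(s)$ be the largest element of $S$ not exceeding $s$, with $\rho(s)=-nV$ if there is none. Put
\[
h=-\rho-\mathbf 1_{[V,\infty)}.
\]
This function is bounded and non-increasing, $h(0)=0$, and $\sum_jh(\xi_j)\le-1$.

We claim that $\sum_jh(s_j)\ge0$ for every $s\in\R^{n-1}$ with sum zero that is not a permutation of $\xi$. If $\sum_j\rho(s_j)<0$, then $\sum_jh(s_j)\ge n-(n-1)>0$. Otherwise no $\rho(s_j)$ equals $-nV$, because $\rho\le V$. Then $\rho(s_j)\le s_j$ for all $j$, and summing shows that equality holds throughout. So each $s_j$ is $0$ or an entry of $\xi$, and genericity forces $s=0$. The claim follows.

Let $\delta=(c-u)/2$. Fix $\eta>0$ so small that $1+\eta h$ is positive and the ratio of any two of its values is at most $1+\delta$. For $0<\varepsilon\le\delta/(nV)$ define
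\[
\varphi(0)=\frac{n-1}{n-2},
\qquad
\varphi(t)=1+\eta\,h\Bigl(\frac{t-c}{\varepsilon}\Bigr)\quad(0<t\le1).
\]
Since $1+\eta h\le1+\delta\le\varphi(0)$, the function $\varphi$ is non-increasing. It is constant on $(0,u+\delta]$, so \eqref{eq:sep} holds when $|t-u|<\delta$. If $0<t<1$ and $|t-u|\ge\delta$, the ratio of the larger to the smaller of $1-t$ and $1-\bar t$ is at least $1+\delta$, so \eqref{eq:sep} holds again. At $t=0$ it is an equality, and at $t=1$ it is trivial.

By Remark~\ref{rem:window}, a failure of $x\maj q$ requires $q_i>c$ for some $i$. If $x_i>0$, then $q_i\le(1+\delta)/n\le c$. Suppose that $x_i=0$, and write the other entries as $c+\varepsilon s_j$, where $s$ has sum zero. Their weights add up to at least $n-1+\eta\sum_jh(s_j)$. If $s$ is not a permutation of $\xi$, the claim gives
\[
q_i\le\frac{\varphi(0)}{\varphi(0)+n-1}=c.
\]
If $s$ is a permutation of $\xi$, these entries are positive, and $q_i\ge\varphi(0)/(\varphi(0)+n-1-\eta)$. This number is larger than $c$ and does not depend on $\varepsilon$. For small $\varepsilon$ it exceeds $\max x=c+\varepsilon V$.
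\end{proof}

\section{Uniformization and entropy increase}
\label{sec:entropy}

Majorization alone does not make the iterates of a general map converge, as permutations of the coordinates show. For generated negators with $n\ge3$, no further hypothesis is needed.

\begin{theorem}\label{thm:uniformization}
Let $n\ge3$, and let $\Phi$ be a dispersive admissible generator. For every $P\in\PD(n)$ and $m\ge0$,
\[
\TD\bigl(\Neg_\Phi^m(P)\bigr)\preceqD\kappa_n^m\,\TD(P),
\qquad\text{where }\ \kappa_n<\frac1{n-2}\le1.
\]
In particular, each active component of $\Neg_\Phi^m(P)$ converges geometrically to $(u,\ldots,u)$. Moreover, $\HD(P)\preceqD\HD(\Neg_\Phi(P))$ and $\GD(P)\preceqD\GD(\Neg_\Phi(P))$, with strict inequality in every active component that is not uniform.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, both profiles satisfy (C1) and (C2). Proposition~\ref{prop:contraction} gives $T(q)\le\kappa_nT(x)$ in each active component, whatever the other component is. The estimate follows by induction on $m$. If $x$ is not uniform, then $T(q)<T(x)$, so $q$ is not a permutation of $x$. Since $x\maj q$, strict Schur-concavity gives the last assertion.
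\end{proof}

The case $n=2$ must be excluded, because there Yager's negator exchanges the two entries. We next show that $\kappa_n$ is almost optimal and that the dispersive class is strictly larger than the class dominated by Yager's negator.

\begin{proposition}\label{prop:sharp}
For each $n\ge3$ there are a separable dispersive generator and $x\in\Delta_n$ such that
\[
\frac{T(q)}{T(x)}>\frac1{n-1}
\qquad\text{and}\qquad
\frac{T(q)}{T(x)}\ge\kappa_n-O(n^{-5}).
\]
For this generator and $P=x\eone+x\etwo$, the relation $\Yager(P)\Dmaj\Neg_\Phi(P)$ fails.
\end{proposition}

\begin{proof}
Let $b=\frac{n-1}{n(n-2)}$, which lies in $(c,1)$, and put $A=\frac1{n-2}$ and $B=\frac1{n-2+b}$. Then $(n-2)(1-E(b))=B$. Define
\[
\varphi(0)=1+A,\qquad\varphi(t)=1\quad(0<t<b),\qquad\varphi(t)=E(b)\quad(b\le t\le1).
\]
Inequality \eqref{eq:sep} is an equality at $t=0$ and is trivial at $t=1$. For $0<t<1$ we have $\varphi(\bar t)=1$. So \eqref{eq:sep} is clear for $t<b$, and for $t\ge b$ it reads $E(b)\ge E(t)$.

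To check (C3), let $r\in\Delta_{n-1}$. If $\max r<b$, then $\sum_j\varphi(r_j)\ge n-1=\frac{1-c}{c}\varphi(0)$. If $\max r\ge b$, we use that some entry of $r$ is at most $c$, and obtain
\[
\sum_j\varphi(r_j)\ge1+(n-2)E(b)=n-1-B\ge n-1-A=\frac{1-b}{b}\varphi(0).
\]
In both cases (C3) follows, since $(1-t)/t$ is decreasing. By Theorem~\ref{thm:main}, $\varphi$ is dispersive.

Take $x=(0,u,b,\ldots,b)$, for which $T(x)=1/n$. Put
\[
\sigma=A-B=\frac{n-1}{(n-2)K},\qquad K=n(n-2)^2+n-1.
\]
Then $q_1=(1+A)/(n+\sigma)$, and
\[
\frac{T(q)}{T(x)}\ge nq_1-1=A-\frac{(1+A)\sigma}{n+\sigma}>\frac1{n-2}-\frac{(n-1)^2}{n(n-2)^2K}.
\]
The last expression and $\kappa_n$ are both equal to $\frac1{n-2}-n^{-4}+O(n^{-5})$. The last expression exceeds $1/(n-1)$ exactly when $(n-1)^3<n(n-2)K$. This holds because $K>2(n-1)$ and $2n(n-2)\ge(n-1)^2$. Finally, Yager's negator divides $T$ by exactly $n-1$, and $T$ is Schur-convex, so $\Yager(P)\Dmaj\Neg_\Phi(P)$ fails.
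\end{proof}

For $\alpha>1$ the generator $(1-t)^\alpha$ violates \eqref{eq:sep}, so it is not dispersive. Nevertheless, the two entropy inequalities survive for exponents of order $n$. Put
\[
\alpha_n=\frac{\log2}{\log\frac n{n-1}}\ge(n-1)\log2.
\]

\begin{theorem}\label{thm:entropy}
Let $n\ge3$ and $1\le\alpha\le\alpha_n$. Let $\Phi$ be an admissible generator such that, for all $P\in\PD(n)$, all active $\ell$ and all $i,j$ with $p_i^{(\ell)}\le p_j^{(\ell)}$,
\begin{equation}\label{eq:alpha}
\Phi^{(\ell)}(p_j)\le\Phi^{(\ell)}(p_i),
\qquad
\bigl(1-p_j^{(\ell)}\bigr)^\alpha\Phi^{(\ell)}(p_i)\le\bigl(1-p_i^{(\ell)}\bigr)^\alpha\Phi^{(\ell)}(p_j).
\end{equation}
Then, for every $P\in\PD(n)$,
\[
\HD(P)\preceqD\HD(\Neg_\Phi(P)),\qquad
\GD(P)\preceqD\GD(\Neg_\Phi(P)),\qquad
\QD(\Neg_\Phi(P))\preceqD\lambda^2\QD(P),
\]
where $\lambda=\left(\frac n{n-1}\right)^\alpha-1\le1$. On the other hand, if $\alpha\ge\alpha_n+\frac13$, the generator $(1-t)^\alpha$ satisfies \eqref{eq:alpha} and strictly decreases the Gini--Simpson entropy of some distribution.
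\end{theorem}

\begin{proof}
Fix an active component and order it so that $x_1\le\cdots\le x_n$. Let $r\in\Delta_n$ have entries proportional to $(1-x_j)^\alpha$. We begin with the summation argument of \cite[Theorem 5.2]{BMS}. By \eqref{eq:alpha}, the vectors $q$ and $r$ are non-increasing, and $q_ir_j\le r_iq_j$ for $i\le k<j$. Summing over these pairs gives $\sum_{i\le k}q_i\le\sum_{i\le k}r_i$, so $r\maj q$. It therefore suffices to prove that $\mathcal Q(r)\le\lambda^2\mathcal Q(x)$ and $H(r)\ge H(x)$.

Put $m=n-1$, $z_j=nx_j-1\in[-1,m]$, and
\[
w(z)=\Bigl(1-\frac zm\Bigr)^\alpha,\qquad w_j=w(z_j),\qquad W=\frac1n\sum_jw_j.
\]
Then $nr_j=w_j/W$. The function $w$ is convex and decreasing, with $w(0)=1$ and $w(-1)=1+\lambda$. Hence $W\ge1$, and $|w(z)-1|\le\lambda|z|$ on $[-1,m]$. Consequently
\[
n^2\mathcal Q(r)=\frac1{W^2}\sum_j(w_j-W)^2\le\sum_j(w_j-1)^2\le\lambda^2n^2\mathcal Q(x).
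\]

For the Shannon entropy, let $\chi(s)=s\log s-s+1$. This function is non-negative, decreasing on $[0,1]$ and increasing on $[1,\infty)$. We have $n(\log n-H(x))=\sum_j\chi(1+z_j)$, while
\[
n(\log n-H(r))=\frac1W\Bigl(\sum_j\chi(w_j)-n\chi(W)\Bigr)\le\sum_j\chi(w_j).
\]
So it is enough to show that $\chi(w(z))\le\chi(1+z)$ for $-1\le z\le m$.

If $z\le0$, then $1\le w(z)\le1+|z|$. Also $\chi(1+|z|)\le\chi(1-|z|)$, as one sees by integrating $\log(1+s)\le-\log(1-s)$. If $z\ge2$, then $\chi(w(z))\le1<\chi(3)\le\chi(1+z)$.

It remains to treat $z=2s$ with $0\le s<1$. Since $m\ge2$, Bernoulli's inequality gives $w(z)\ge(1-s)^{2\alpha/m}$, and
\[
\frac{2\alpha}m\le\frac{2\log2}{m\log(1+1/m)}\le\frac{\log2}{\log(3/2)}<\frac74.
\]
Thus $\chi(w(z))\le\chi((1-s)^{7/4})$. By \eqref{eq:log},
\[
\begin{aligned}
\frac{d}{ds}\chi\bigl((1-s)^{7/4}\bigr)&=\frac{49}{16}(1-s)^{3/4}\log\frac1{1-s}\le\frac{49}{16}\,s(1-s)^{1/4},\\
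\frac{d}{ds}\chi(1+2s)&=2\log(1+2s)\ge\frac{4s}{1+s}.
\end{aligned}
\]
The function $\frac{49}{64}(1+s)(1-s)^{1/4}$ is largest at $s=3/5$, where it equals $\frac{49}{40}(2/5)^{1/4}<1$. So the first derivative above is at most the second. Both functions vanish at $s=0$, and the required inequality follows.

For the last assertion, take the generator $(1-t)^\alpha$ and $x=(0,c,\ldots,c)$. Both $x$ and $q$ have the form $(t,\bar t,\ldots,\bar t)$, and on such vectors $\mathcal Q=\frac n{n-1}(t-u)^2$. Hence $G(q)<G(x)$ when $q_1>2u$. Since $q_1=R/(R+n-1)$ with $R=\left(\frac{n-1}{n-2}\right)^\alpha$, this is equivalent to $\alpha>1+\alpha_{n-1}$. By \eqref{eq:log}, the derivative of $1/\log(1+1/s)$ is at least $1$ for $s>0$. Therefore $\alpha_n-\alpha_{n-1}\ge\log2>2/3$, and $1+\alpha_{n-1}<\alpha_n+1/3$.
\end{proof}

\begin{remark}
The hypotheses of Theorem~\ref{thm:known} imply \eqref{eq:alpha} with $\alpha=1$, and then $\lambda=1/(n-1)$. For $n\ge3$, Theorem~\ref{thm:entropy} thus contains the entropy inequalities and the quadratic contraction of \cite[Theorem 5.4 and Proposition 5.5]{BMS}. It gives geometric uniformization whenever $\alpha<\alpha_n$. We do not claim that this range is optimal for convergence. For integer $\alpha$, the map generated by $(1-t)^\alpha$ is the recursion for proper $n$-colorings of a regular tree, for which convergence is known when $n\ge\alpha+2$ \cite{Jonasson}.
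\end{remark}

\section{Conclusions}

We have characterized, for every $n\ge2$, the admissible generators for which each hyperbolic-valued distribution majorizes its negation. This answers the question on generators raised in \cite{BMS}. The property is equivalent to a maximum and minimum principle, and for separable generators with the regularity of Proposition~\ref{prop:regular} it reduces to the one-variable inequality \eqref{eq:sep}. The separable case also gives the characterization for generated negations of real distributions. For $n\ge3$, the property implies geometric uniformization, and it does not require domination by Yager's negator.

Some questions remain. We characterized domination by Yager's negator only for separable convex generators. The best contraction factor on the dispersive class is determined only up to $O(n^{-5})$. The largest exponent in Theorem~\ref{thm:entropy} is located within $1/3$ for the Gini--Simpson entropy, and we have not determined it for the Shannon entropy.

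\end{document}
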